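# A SHORT PROOF OF LINEAR CONVERGENCE FOR SUCCESSIVE PIECEWISE LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [8], Griewank and Walther established local linear convergence of successive piecewise linear optimization with a proximal term (SPLOP), with an R-factor given by the reduced Hessian of the Lagrangian. They assume an abs-normal form with $C^2$ data, the Linear Independence Kink Qualification (LIKQ), second order sufficiency (SSC) with strict complementarity, a level set condition, and a sufficiently large proximal parameter. We give a short, self-contained proof of this theorem, covering both active and inactive kinks. After the multiplier of the limit point is inserted into the model problem, the active kinks form an exact penalty for an affine subspace. Each step near the minimizer is therefore an orthogonal projection, and one Taylor expansion yields both the convergence and its rate.

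**Key words.** abs-normal form, piecewise linearization, exact penalty, linear convergence

## 1. Introduction and Motivation

Let $\varphi$ be composed of smooth functions and absolute values. Linearizing the smooth parts at $x$ and keeping the absolute values gives the piecewise linearization $\Delta\varphi(x;\cdot)$ of Griewank [6]. For a fixed $q>0$, SPLOP iterates

$$
x_{k+1}\in\operatorname*{argmin}_{y\in\mathbb R^n}\Phi(x_k,y),\qquad 
\Phi(x,y)=\Delta\varphi(x;y-x)+\tfrac q2\|y-x\|^2 . \tag{1}
$$

The main result of [8], Proposition 3.3 there, concerns a minimizer $x_*$ that satisfies LIKQ and SSC with strict complementarity. It is stated under a level set condition, recalled in Section 2, which involves a bound $\gamma$ on the linearization error. If $q>\max(\gamma,\|U^\top HU\|)$, where $U^\top HU$ is the reduced Hessian, then SPLOP converges locally with the R-factor $\|I-U^\top HU/q\|$. Our purpose is to prove this by elementary means.

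**The original argument.** The proof in [8] first shows that $x_*$ is isolated among the tangentially stationary points. Convergence is then deduced from the optimality theory of [7] and a cluster point theorem from [5]. A perturbation argument for the multipliers identifies the active kinks of the model problems. The resulting saddle point system is inverted, its solution is differentiated, and a spectral radius theorem is applied. Finally, inactive kinks are removed by block elimination.

**Steps as projections.** We work only with the multiplier at $x_*$. If all kinks are active at $x_*$, adding the linearized switching equation with this multiplier gives

$$
\Phi(x,y)=\text{const}+\tfrac q2\|y-p\|^2+\psi(y).
$$

Here $p$ is a gradient step for the Lagrangian. The function $\psi$ vanishes on an affine subspace $M$ and grows at least linearly away from it. For $x$ near $x_*$, the next iterate is thus the projection of $p$ onto $M$, and this map visibly contracts toward $x_*$ in a weighted norm.

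Consequently we need no isolation result, no prior convergence theorem, no optimality conditions for the model problems, and no derivative of the iteration map. The last point also settles a technical issue, since that map need not be differentiable at $x_*$, as we show at the end of Section 3.

**Related work.** The individual tools are known. Exact penalization is classical [9], and the behavior of proximal steps near a set of weak sharp minima was studied by Ferris [4] and by Burke and Ferris [2]. Lewis and Wright [10] prove that prox-linear steps identify the active manifold for compositions with a prox-regular, partly smooth outer function. For convex outer functions, Drusvyatskiy and Lewis [3] obtain linear rates expressed through error bound constants.

Closest to our rate estimate is the analysis by Bai and Mei [1] of first order SQP for smooth equality constraints. They also split the error into a tangential and a quadratically small normal part and weight the two. Adapted norms are standard for fixed point iterations [11, Sec. 10.1], and invariant cones are standard in dynamical systems. The idea of eliminating inactive kinks is taken from [7, 8]. What we add is the direct identification of the SPLOP step as a projection, which makes the other stages of the original argument unnecessary. None of the cited results is used in the proofs.

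**Paper organization.** Section 2 fixes the notation and the hypotheses and gives two examples. Section 3 contains the proof, and Section 4 a summary.

## 2. The Abs-normal Form and the Hypotheses

Let $D\subset\mathbb R^n$ be open. We write $\varphi\in C^2_{\rm abs}(D)$ if

$$
z=F(x,|z|),\qquad \varphi(x)=f(x,|z|),
$$

where $f(x,u)\in\mathbb R$ and $F(x,u)\in\mathbb R^s$ are $C^2$ for $x\in D$ and $u\ge0$, and $F_i$ depends on $u$ only through $u_1,\dots,u_{i-1}$. Gradients are column vectors, and $\|\cdot\|$ is the Euclidean or spectral norm.

Evaluate $a=f_x$, $b=f_u$, $Z=F_x$ and $L=F_u$ at $(x,|z|)$, where $z=z(x)$. The piecewise linearization is defined by

$$
\zeta=z+Z(y-x)+L(|\zeta|-|z|),\qquad 
\Delta\varphi(x;y-x)=a^\top(y-x)+b^\top(|\zeta|-|z|). \tag{2}
$$

Forward substitution determines $z(x)$ and $\zeta(x,y)$ uniquely and shows that they are continuous. Induction on $i$ also gives

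$$
|v_i|\le |t_i|+C\sum_{j<i}|v_j|\ \text{ for all } i
\quad\Longrightarrow\quad \|v\|_1\le(1+C)^s\|t\|_1 . \tag{3}
$$

Taking $v=\zeta-z$, we obtain $|\Delta\varphi(x;y-x)|\le\ell\|y-x\|$ for all $y$, with $\ell$ locally uniform in $x$. Hence $\Phi(x,\cdot)$ has global minimizers. We call them the *successors* of $x$ and denote them by $x_+$. Since $\Phi(x,x)=0$, they satisfy

$$
\Phi(x,x_+)\le0\qquad\text{and}\qquad\|x_+-x\|\le 2\ell/q . \tag{4}
$$

As in [11], the *R-factor* of SPLOP at $x_*$ is the supremum of $\limsup_k\|x_k-x_*\|^{1/k}$ over all sequences (1) that converge to $x_*$.

**Kink qualification and second order sufficiency.** Fix $x_*\in D$ and put $\sigma=\operatorname{sgn}z(x_*)$, $\Sigma=\operatorname{diag}(\sigma)$ and $\alpha=\{i:\sigma_i=0\}$. The kinks in $\alpha$ are *active*. The form is *localized* at $x_*$ if all kinks are active. For $\lambda\in\mathbb R^s$ define the Lagrangian

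$$
\mathcal L(x,u)=f(x,u)+\lambda^\top\big(F(x,u)-\Sigma u\big).
$$

With all derivatives taken at $(x_*,|z(x_*)|)$, let

$$
J=(I-L\Sigma)^{-1}Z,\qquad 
H=\begin{bmatrix}I\\ \Sigma J\end{bmatrix}^{\!\top}\nabla^2\mathcal L\begin{bmatrix}I\\ \Sigma J\end{bmatrix}.
$$

Let $\check Z$ consist of the rows of $J$ with indices in $\alpha$, and let the columns of $U$ be an orthonormal basis of $\ker\check Z$.

**Definition 2.1.** *LIKQ* holds at $x_*$ if $\check Z$ has full row rank. *SSC with strict complementarity* holds if, for some $\lambda$, one has at $(x_*,|z(x_*)|)$

$$
\begin{aligned}
&\mathcal L_x=0\ \text{ and }\ \mathcal L_{u_i}=0\ \text{ for } i\notin\alpha &&\text{(tangential stationarity, TS)},\\
&\mathcal L_{u_i}>|\lambda_i|\ \text{ for } i\in\alpha&&\text{(strict normal growth, NG)},\\
&U^\top HU\succ0 .
\end{aligned}
$$

These are the conditions of [8], written without reordering the kinks. In [8] the signs $\sigma_i$ of the inactive kinks are absorbed into $F_i$ and $\lambda_i$. If $|\alpha|=n$, then $U$ is empty, the last condition is void, and empty matrices have norm zero.

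**The level set condition.** The model problems are solved globally, so something must prevent a jump to a distant basin. The convergence theorem of [8] is stated under the following standing assumption.

> **(LS)** For some $\delta>0$, the set $\mathcal N=\{x:\varphi(x)\le\varphi(x_*)+\delta\}$ is compact, and no $x\ne x_*$ in $\mathcal N$ is first order minimal, that is, such that $\Delta\varphi(x;\cdot)$ has a local minimum at $0$. Moreover, the steps from points $x\in\mathcal N$ satisfy
> $$\varphi(x_+)-\varphi(x)\le\Delta\varphi(x;x_+-x)+\tfrac\gamma2\|x_+-x\|^2 .$$

We need only one consequence. Near $0$, the function $\Delta\varphi(x;\cdot)$ is the directional derivative of $\varphi$ at $x$. So a minimizer of $\varphi$ on $\mathcal N$ is first order minimal, and $x_*$ minimizes $\varphi$. By (4), every successor $y$ of $x_*$ then satisfies

$$
0\le\varphi(y)-\varphi(x_*)\le\tfrac{\gamma-q}2\|y-x_*\|^2 .
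$$

Thus (LS) and $q>\gamma$ imply the fixed point property

> **(FP)** The only successor of $x_*$ is $x_*$ itself.

**Example problems.** The first example will be revisited after the proof. The second shows that (FP) cannot simply be dropped.

*Example 2.2.* Let $\varphi(x)=|x_1|+\frac12(x_2+|x_1|)^2$, with $F=x_1$ and $f=u+\frac12(x_2+u)^2$. At $x_*=0$ we have $\check Z=(1\ \ 0)$, $\lambda=0$, $\mathcal L_u=1$ and $U^\top HU=1$. All conditions of Definition 2.1 hold, and so does (LS) with $\gamma=2$.

*Example 2.3.* The function $\varphi(x)=\min(|x|,|x-3|-1)$ satisfies Definition 2.1 at $x_*=0$, and its piecewise linearization is exact. For $q<2/9$ and $x_0$ near $0$, comparison with $y=3$ gives $\varphi(x_k)\le\varphi(x_1)<0$ for all $k\ge1$. So the iterates do not converge to $0$.

## 3. Linear Convergence under LIKQ

Throughout this section $x_*$ satisfies LIKQ and SSC with strict complementarity, and $\lambda$ is the corresponding fixed multiplier. We translate $x_*$ to the origin. Order symbols refer to $x\to0$.

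We begin with the localized case. Then $\Sigma=0$, $F(0,0)=0$, $\check Z=F_x(0,0)$ and $H=\mathcal L_{xx}(0,0)$. Only the values of $f$ and $F$ near $(0,0)$ will be used. Put $P=UU^\top$ and $Q=I-P$. Since $F$ is locally Lipschitz, (3) applies with $v=z(x)$ and $t=F(x,0)=\check ZQx+O(\|x\|^2)$. It gives

$$
\|z(x)\|=O(\|Qx\|+\|x\|^2). \tag{5}
$$

In particular $w=(x,|z(x)|)=O(\|x\|)$. By Taylor's theorem and TS,

$$
c:=F(w)-F'(w)w=O(\|x\|^2),\qquad p:=x-\tfrac1q\mathcal L_x(w)=O(\|x\|). \tag{6}
$$

By LIKQ, the matrix $Z=F_x(w)=\check Z+O(\|x\|)$ has full row rank for small $x$. Its pseudoinverse $Z^+=Z^\top(ZZ^\top)^{-1}$ is bounded, and $I-Z^+Z=P+O(\|x\|)$.

**The step as a projection.** The following lemma is the core of the proof.

**Lemma 3.1.** *In the localized case, every sufficiently small $x$ has exactly one successor. It is the orthogonal projection of $p$ onto $M=\{y:c+Zy=0\}$, so that*

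$$
x_+=(I-Z^+Z)p-Z^+c=Pp+O(\|x\|^2). \tag{7}
$$

*Proof.* The first equation in (2) reads $c+Zy+L|\zeta|-\zeta=0$. Add $\lambda^\top$ times its left side to $\Phi$ and complete the square. Up to a term independent of $y$,

$$
\Phi(x,y)=\tfrac q2\|y-p\|^2+\psi(y),\qquad \psi(y)=\mathcal L_u(w)^\top|\zeta|-\lambda^\top\zeta .
$$

For $y\in M$ the unique solution of the switching equation is $\zeta=0$, so $\psi(y)=0$. For arbitrary $y$, the distance to $M$ is

$$
d(y)=\|Z^+(c+Zy)\|=\|Z^+(\zeta-L|\zeta|)\|\le C\|\zeta\|_1 .
$$

By NG and continuity of $\mathcal L_u$, we also have $\psi(y)\ge\mu\|\zeta\|_1$. The constants $C,\mu>0$ are independent of $y\in\mathbb R^n$ and of small $x$. Hence $\psi\ge\nu d$ with $\nu=\mu/C$.

Let $\bar y$ be the projection of $p$ onto $M$. The vector $\bar y-p$ is normal to $M$ and has length $d(p)$. Therefore, for all $y$,

$$
\begin{aligned}
\Phi(x,y)-\Phi(x,\bar y)&=\tfrac q2\|y-\bar y\|^2+q(y-\bar y)^\top(\bar y-p)+\psi(y)\\
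&\ge\tfrac q2\|y-\bar y\|^2+\big(\nu-q\,d(p)\big)\,d(y).
\end{aligned}
$$

By (6), $q\,d(p)\le\nu$ for small $x$. So $\bar y$ is the unique global minimizer, and the estimate in (7) follows from (6). ∎

**The linear part of the step.** Define

$$
A=P\big(I-\tfrac1qH\big)P=U\big(I-\tfrac1qU^\top HU\big)U^\top,\qquad 
\|x\|_K^2=\|Px\|^2+K^2\|Qx\|^2 .
$$

For every $K\ge1$, the operator norm of $A$ with respect to $\|\cdot\|_K$ is $\|I-U^\top HU/q\|$.

**Lemma 3.2.** *In the localized case, for every $\varepsilon>0$ there is a $K\ge1$ such that*

$$
\|x_+-Ax\|_K\le\varepsilon\|x\|_K\qquad\text{for all sufficiently small }x. \tag{8}
$$

*Proof.* By TS and (5),

$$
\mathcal L_x(w)=Hx+O(\|z(x)\|)+o(\|x\|)=HPx+O(\|Qx\|)+o(\|x\|).
$$

Inserting this into (7) gives

$$
\|P(x_+-Ax)\|\le C\|Qx\|+o(\|x\|),\qquad \|Q(x_+-Ax)\|=O(\|x\|^2),
$$

where $C$ does not involve $K$. For fixed $K\ge1$ it follows that $\|x_+-Ax\|_K\le(C/K+o(1))\|x\|_K$. Choose $K>C/\varepsilon$. ∎

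**Inactive kinks.** Near $x_*$, an inactive absolute value is just multiplication by $\sigma_i$. It can therefore be absorbed into the smooth data.

**Lemma 3.3.** *If (FP) holds, then near $x_*$ there is a localized abs-normal form of $\varphi$ that satisfies Definition 2.1 with the same $\check Z$ and $H$. For all $x$ near $x_*$, both forms have the same successors.*

*Proof.* For small $x$ and small $v=(v_i)_{i\in\alpha}\ge0$, define a $C^2$ map $u(x,v)$ by the recursion

$$
u_i=v_i\quad(i\in\alpha),\qquad u_i=\sigma_iF_i(x,u)\quad(i\notin\alpha). \tag{9}
$$

Then $u(x,|z_\alpha(x)|)=|z(x)|$ for small $x$. So $\tilde f(x,v)=f(x,u(x,v))$ and $\tilde F(x,v)=F_\alpha(x,u(x,v))$ constitute a localized form of $\varphi$. Its Lagrangian is

$$
\tilde{\mathcal L}(x,v)=\tilde f+\lambda_\alpha^\top\tilde F=\mathcal L(x,u(x,v)).
$$

At $(0,0)$, differentiating (9) gives $u_x=\Sigma(Z+Lu_x)$. Hence $u_x=\Sigma J$ and $\tilde F_x=\check Z$. The components $u_i$ with $i\in\alpha$ are the variables $v_i$, and $\mathcal L_{u_i}=0$ for all other components. The chain rule thus yields $\tilde{\mathcal L}_x=0$, $\tilde{\mathcal L}_{v_i}=\mathcal L_{u_i}$ and $\tilde{\mathcal L}_{xx}=H$ at $(0,0)$. This proves the first assertion.

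Choose a small ball $B$ about $0$ such that $z_i(x)$ and $\zeta_i(x,y)$ have the sign $\sigma_i$ for all $i\notin\alpha$ and $x,y\in B$. For such $x$ and $y$, put $\delta x=y-x$ and $\delta u=|\zeta|-|z|$. By (2),

$$
\delta u_i=\sigma_i(Z\,\delta x+L\,\delta u)_i\qquad(i\notin\alpha).
$$

This is the derivative of the recursion (9), so $\delta u=u'(x,|z_\alpha|)(\delta x,\delta u_\alpha)$. By the chain rule, the remaining equations in (2) are exactly those for $\tilde f$ and $\tilde F$. The two model functions $\Phi$ and $\tilde\Phi$ therefore agree on $B\times B$.

Now let $x\to0$. By (4), the successors $x_+$ for the original form stay bounded, and each of their cluster points $y$ satisfies $\Phi(0,y)\le0=\Phi(0,0)$. By (FP), $y=0$, and so $x_+\to0$. The unique minimizer $\tilde x_+$ of $\tilde\Phi(x,\cdot)$ also tends to $0$, by Lemma 3.1. For small $x$ both lie in $B$, whence

$$
\tilde\Phi(x,x_+)=\Phi(x,x_+)\le\Phi(x,\tilde x_+)=\tilde\Phi(x,\tilde x_+).
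$$

Uniqueness gives $x_+=\tilde x_+$. ∎

**Linear convergence.** Case (a) of the following theorem is [8, Prop. 3.3]. Case (b) records what the proof actually uses.

**Theorem 3.4.** *Let $\varphi\in C^2_{\rm abs}(D)$, and let $x_*$ satisfy LIKQ and SSC with strict complementarity. Assume that*

*(a) (LS) holds and $q>\max(\gamma,\|U^\top HU\|)$, or, more generally,*

*(b) (FP) holds and $q>\frac12\|U^\top HU\|$.*

*Then SPLOP converges to $x_*$ from every starting point sufficiently close to $x_*$, and its R-factor equals*

$$
\rho=\big\|I-\tfrac1qU^\top HU\big\|<1 .
$$

*In case (a) with $U$ nonempty, $\rho\ge1-1/\kappa(U^\top HU)$, where $\kappa$ is the spectral condition number.*

*Proof.* We saw in Section 2 that (a) implies (b). Under (b), the eigenvalues of $U^\top HU/q$ lie in $(0,2)$, so $\rho<1$. Under (a) they lie in $(0,1)$, so

$$
\rho=1-\lambda_{\min}(U^\top HU)/q\ge1-1/\kappa(U^\top HU).
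$$

By Lemma 3.3 we may assume that the form is localized. For $0<\varepsilon<1-\rho$, Lemma 3.2 gives

$$
\|x_+\|_K\le(\rho+\varepsilon)\|x\|_K
$$

on a small $\|\cdot\|_K$-ball about $0$. Iterates that start in this ball stay there and converge to $0$. Every sequence (1) that converges to $0$ eventually enters the ball, and so $\limsup_k\|x_k\|^{1/k}\le\rho+\varepsilon$. As $\varepsilon$ is arbitrary, the R-factor is at most $\rho$.

It remains to show that the R-factor is not smaller when $\rho>0$. Let $E$ be the orthogonal projector onto the span of the eigenvectors of $A$ with eigenvalues $\pm\rho$. Then $\rho'=\|A(I-E)\|<\rho$. Require also $4\varepsilon<\rho-\rho'$, and start in the above ball at a point $x_0=Ex_0\ne0$. Put $\xi_k=\|Ex_k\|_K$ and $\eta_k=\|(I-E)x_k\|_K$. If $\eta_k\le\xi_k$, then $\|x_k\|_K\le2\xi_k$, and (8) gives

$$
\eta_{k+1}\le(\rho'+2\varepsilon)\xi_k\le(\rho-2\varepsilon)\xi_k\le\xi_{k+1}.
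$$

Since $\eta_0=0$, induction yields $\xi_k\ge(\rho-2\varepsilon)^k\xi_0$. The R-factor is thus at least $\rho-2\varepsilon$ for every small $\varepsilon>0$. ∎

For Example 2.2, formula (7) becomes

$$
x_+=\Big(0,\ x_2-\tfrac1q\big(x_2+|x_1|\big)\Big).
$$

This map is not differentiable at the origin, although hypothesis (a) holds for $q>2$. The spectral radius theorem for differentiable fixed point iterations, which is invoked in [8], therefore does not apply to it directly. In our proof the term $|x_1|$ is part of $O(\|Qx\|)$ and is absorbed by the weight $K$. The R-factor is $1-1/q$, as asserted in [8].

## 4. Summary and Outlook

We have reproved the linear convergence theorem of Griewank and Walther under its original hypotheses and with its exact R-factor. Each hypothesis has a distinct role. The level set condition and $q>\gamma$ only exclude a jump away from $x_*$. LIKQ, tangential stationarity and strict normal growth make the step a projection. Positive definiteness of the reduced Hessian, together with $q>\frac12\|U^\top HU\|$, makes that step contract toward $x_*$.

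The projection formula relies on the strict inequality in NG and on the exact solution of the model problems. Non-strict normal growth and inexact steps are not treated here.
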